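# One Signal for All States: Learning Markov Correlated Equilibria with Decentralized Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

With decentralized linear function approximation, the players of a Markov game can learn a coarse correlated equilibrium (CCE) from $\tilde O(\varepsilon^{-2})$ episodes, with no dependence on the number of states and no exponential dependence on the number of players. Results for the stronger notion of *correlated equilibrium* (CE) have lagged behind. The best known rate is $\tilde O(\varepsilon^{-4})$, and it assumes Bellman completeness for the complicated policies that arise when a swap-regret algorithm is run at every state.

This paper shows that completeness for *linear argmax policies* alone suffices to learn a Markov CE at the optimal rate in $\varepsilon$. For $m$ players with at most $A$ actions each, horizon $H$ and feature dimension $d$, our algorithm uses $\tilde O(m^2d^3H^6A/\varepsilon^2)$ episodes on an arbitrary state space. It tolerates misspecification of order $\varepsilon/(H\sqrt d)$, up to logarithms. The algorithm combines the policy replay of Wang, Liu, Bai and Jin (2023) with a new stage-wise learner, which produces one random vector whose argmax has small swap regret at all states simultaneously. The main guarantee is statistical. On finite state spaces, a variant runs in time linear in the number of states and uses a number of episodes logarithmic in it.

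## 1 Introduction

A learner in a multi-player Markov game faces two large objects: the state space, and the joint action space, which grows exponentially with the number of players. Wang et al. (2023) and Cui et al. (2023) showed how to avoid paying for either. Each player fits a linear model of her own *marginal* Q-function, and the players compute an equilibrium backward in time on data collected by replaying earlier policies.

Marginal Q-functions depend on what the opponents do, so one must specify the opponent policies for which the linear model is correct. If it is correct for all of them, the game is essentially tabular (Wang et al., 2023, Appendix D). The key idea of Wang et al. is to assume the model only for linear argmax policies and never to leave their convex hull. A single Follow-the-Perturbed-Leader (FTPL) vector is shared by all states, each state plays its argmax, and every state has small external regret. This gives a Markov CCE at rate $\tilde O(\varepsilon^{-2})$.

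A CCE is a weak solution concept. It may be supported entirely on strictly dominated actions (Viossat and Zapechelnyuk, 2013), and a player who has seen her recommendation may prefer to ignore it. A CE has neither defect, but learning it calls for small *swap* regret.

Here the argument above breaks down. Suppose a player uses policies $\mu^k$ against Q-functions with parameters $\theta^k$. Her best fixed deviation is the argmax of $\sum_k\theta^k$, the same vector at all states. Her best replacement for action $a$ at state $s$ is the argmax of $\sum_k\mu^k(a|s)\theta^k$, which varies with $s$. The standard reduction of Blum and Mansour (2007) accordingly solves a separate fixed-point equation at each state, and nothing keeps the resulting policy in the convex hull of the argmax policies. Cui et al. (2023) assume completeness for the policies their per-state learners generate, and obtain the rate $\tilde O(\varepsilon^{-4})$. To our knowledge this is still the best result for CE in this model, which leaves the following question:

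> **Can Markov correlated equilibria be learned at the rate $\varepsilon^{-2}$, without the curse of multiagency, when completeness holds only for linear argmax policies?**

We show that they can. Our contributions are as follows.

- We give a policy replay meta-algorithm that reduces learning a Markov CE to $\tilde O(mdH)$ backward passes of a stage-wise subroutine (Section 3).

- We construct an online learner whose iterates are mixtures of linear argmax policies and whose average swap regret after $K$ rounds is $\tilde O(\sqrt{dA/K})$ at *every possible* normalized tuple of $A$ feature vectors. It needs only payoff estimates with bounded second moments (Section 4.1).

- We deduce that an $\varepsilon$-approximate Markov CE can be learned from $\tilde O(m^2d^3H^6A/\varepsilon^2)$ episodes. With $S$ states, $\tilde O(m^2d^2H^6(d+A+\log S)/\varepsilon^2)$ episodes also suffice (Section 4.2).

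| Work | Equilibrium | Completeness assumed for | Episodes, up to logarithms |
|---|---|---|---|
| Wang et al. (2023) | Markov CCE | linear argmax policies | $m^2d^4H^6A^5/\varepsilon^2$ |
| Cui et al. (2023) | Markov CE | the algorithm's own policies | $m^4d^4H^{10}A/\varepsilon^4$ |
| Theorem 6(a) | Markov CE | linear argmax policies | $m^2d^3H^6A/\varepsilon^2$ |

The exponent of $\varepsilon$ cannot be improved even for one player choosing between two coins (Mannor and Tsitsiklis, 2004). Since every CE is a CCE, our bound also improves the first row by a factor $dA^4$.

The two earlier algorithms run in polynomial time. Ours takes time exponential in $dA$, or linear in $S$ on a finite state space. It becomes polynomial in $\log S$ under a completeness assumption of the kind made by Cui et al. (Corollary 7).

### 1.1 Related work

**Tabular Markov games.** V-learning finds non-Markov CCEs and CEs without exponential dependence on $m$ (Jin et al., 2021; Song et al., 2022). Daskalakis et al. (2023) obtained Markov CCEs, and Cui et al. (2023) obtained tabular Markov CEs at rate $\varepsilon^{-2}$. These bounds are polynomial in $S$. We do not improve the tabular case.

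**Decentralized function approximation.** Dai et al. (2024) removed the polynomial dependence on $A$ from the $\varepsilon^{-2}$ bound for CCE, at the cost of a $\log S$ factor and an algorithm-dependent policy class. Fan et al. (2024) learn CCEs with local access to a simulator, and Gai and Shi (2026) study robust Markov games with linear features.

**Forecasting for many decision makers.** We treat the states as decision makers who all best respond to one forecast. This viewpoint comes from calibration (Foster and Vohra, 1997) and decision calibration (Zhao et al., 2021). Kleinberg et al. (2023) use FTPL to give all such agents small external regret.

The closest precursor of our learner is the method of Noarov et al. (2023). It uses exponential weights over best-response events, in the manner of Blackwell (1956), to give a finite list of agents small swap regret under full feedback. Roth and Shi (2024) serve all agents at once, and in high dimension obtain regret $K^{2/3}$ for agents who respond smoothly. We need exact argmax responses, regret $\sqrt K$, infinitely many agents and bandit feedback. Unlike a forecast, however, our vector does not have to lie in the set of outcomes.

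**Comparison with Wang et al. (2023).** We take from their work the policy replay architecture, the per-state regret requirement, the one-sample linear estimator, and the use of a perturbed argmax (Hazan and Minasyan, 2020) shared across states. Replay is itself related to policy covers (Agarwal et al., 2020). We replace their FTPL update, their covering argument and their value regression.

Two smaller tools are also borrowed. Our inner loop is the perceptron argument, and averaging its iterates in place of solving a fixed-point problem follows Zhang et al. (2024). Clipping estimates of bounded variance is standard for heavy-tailed bandits (Bubeck et al., 2013).

## 2 Preliminaries

**Markov games.** There are $m$ players, a state space $\mathcal S$, and finite action sets $\mathcal A_i$ of size at most $A$. An episode starts at a fixed state $s_1$ and lasts $H$ steps. At step $h$ the players choose $\mathbf a_h$, player $i$ receives $r_{i,h}(s_h,\mathbf a_h)\in[0,1]$, and $s_{h+1}\sim\mathbb P_h(\cdot|s_h,\mathbf a_h)$. Rewards and transitions are unknown and can be accessed only by playing episodes. All functions are assumed measurable.

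A Markov joint policy $\pi$ draws $\mathbf a_h\sim\pi_h(\cdot|s_h)$ with fresh randomness at every step. Its value for player $i$ from step $h$ is $V^\pi_{i,h}$. We write $[\mathbb P_hV](s,\mathbf a)$ for the expectation of $V$ at the next state. For a player $i$ and a map $\psi:\mathcal A_i\to\mathcal A_i$, let
$$
\mathbb D^{\psi}_{\pi_h}[U](s)=\mathbb E_{\mathbf a\sim\pi_h(\cdot|s)}\big[U(s,\psi(a_i),\mathbf a_{-i})\big].
$$
We omit $\psi$ when it is the identity.

**Correlated equilibrium.** A *strategy modification* $\Psi$ for player $i$ selects a map $\psi$ at each step, as a function of the history and the current state. The player then takes $\psi(a_i)$ in place of her recommended action $a_i$. Write $\Psi\diamond\pi$ for the resulting play. A Markov joint policy $\pi$ is an *$\varepsilon$-approximate Markov CE* if
$$
\mathrm{CEGap}(\pi):=\max_i\ \sup_\Psi\ \big(V_{i,1}^{\Psi\diamond\pi}(s_1)-V_{i,1}^{\pi}(s_1)\big)\le\varepsilon .
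$$
Allowing only constant maps $\psi$ gives the definition of a CCE.

### 2.1 Decentralized linear function approximation

Player $i$ knows a feature map $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$ with $\|\phi_i(s,a)\|\le1$. A vector $w_i\in\mathbb R^d$ defines the *linear argmax policy*
$$
\pi_{w_i}(s)=\arg\max_{a\in\mathcal A_i}\ \phi_i(s,a)^\top w_i .
$$
Ties are always broken by the smallest index. We write $\pi_{w_{-i}}(s)$ for the resulting actions of the opponents.

**Assumption 1** (Argmax completeness with error $\nu$). For every $(i,h)$, every $V:\mathcal S\to[0,H-h]$ and every $w_{-i}$, there is $\theta$ with $\|\theta\|\le H\sqrt d$ such that
$$
\big|[r_{i,h}+\mathbb P_hV](s,a,\pi_{w_{-i}}(s))-\phi_i(s,a)^\top\theta\big|\le\nu\qquad\text{for all }(s,a).
$$

Assumption 4 of Wang et al. (2023) implies this with $\nu=0$.

**Parameters.** Fix $\varepsilon,\delta\in(0,1)$. For a batch size $K$, define
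$$
\iota=\Big\lceil\log\frac{100\,mdAHK}{\delta}\Big\rceil,\quad
L=(64d+A)\iota+\Gamma,\quad
\eta=\sqrt{\frac LK},\quad
\lambda=\frac{\eta^2}{d},\quad
\delta_0=e^{-3\iota}.
$$
Here $\Gamma=5dA\iota$ for general state spaces, and $\Gamma=\log S$ for the finite-state variant. We take $K$ to be the least integer satisfying
$$
600H^2\eta\sqrt{d\iota}\le\varepsilon. \tag{1}
$$
Then $K=\tilde O(H^4dL/\varepsilon^2)$ and $H\eta=\tilde\Theta(\varepsilon/(H\sqrt d))$. The tildes hide polylogarithmic factors in $m,d,A,H,1/\varepsilon,1/\delta$ and, in the finite-state variant, in $\log S$. We will use the relations
$$
K^{-1/2}\le\eta\le1,\qquad K\eta^2=L,\qquad 1/K\le\lambda\le1,\qquad K\lambda\ge64\iota .
$$

## 3 Learning CE via policy replay: meta-algorithm and guarantee

**Algorithm.** Every pair $(i,h)$ keeps a *replay list* $\mathcal R_{i,h}$. Each entry $(\pi,\alpha)$ consists of a Markov joint policy and an action rule $\alpha:\mathcal S\to\mathcal A_i$. To *replay* the list, we draw an entry uniformly, follow $\pi$ for $h-1$ steps, and let player $i$ take $a_{i,h}=\alpha(s_h)$. Let $\Sigma_{i,h}$ be the second-moment matrix of $\phi_i(s_h,a_{i,h})$ under this experiment.

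The stage-wise subroutine CE-APPROX returns a joint decision rule $\pi_h$, value estimates $\hat V_{i,h}$, and matrices $\hat\Sigma_{i,h}\succeq\lambda I$. We measure the uncertainty at a state by
$$
Y_{i,h}(s)=\max_a\|\phi_i(s,a)\|^2_{\hat\Sigma_{i,h}^{-1}},\qquad D_{i,h}(s)=\max\big\{1,\sqrt{Y_{i,h}(s)}\big\}.
$$
Let $\alpha_{i,h}(s)$ be the action that attains the first maximum.

> **Algorithm 1** (Policy replay for CE)
>
> Initialize every $\mathcal R_{i,h}$ with one arbitrary entry. Repeat for at most $T=4mdH\iota$ rounds:
>
> 1. Set $\bar V_{i,H+1}=0$. For $h=H,\dots,1$, call CE-APPROX on $\{\mathcal R_{i,h},\bar V_{i,h+1}\}_{i}$ and set
> $$\bar V_{i,h}(s)=\mathrm{clip}_{[0,H-h+1]}\big(\hat V_{i,h}(s)+77H\eta D_{i,h}(s)\big).$$
> 2. Play $\pi=(\pi_h)_h$ for $K$ episodes. Let $\hat Y_{i,h}$ be the empirical mean of $Y_{i,h}(s_h)$.
> 3. If $\hat Y_{i,h}\le4|\mathcal R_{i,h}|+1$ for all $(i,h)$, return $\pi$. Otherwise append $(\pi,\alpha_{i,h})$ to each list that violates this test.

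**Conditions and guarantee.** Write $U_{i,h}=r_{i,h}+\mathbb P_h\bar V_{i,h+1}$.

**Condition 2** (Requirements on CE-APPROX). A call uses at most $2mK$ episodes. For each $i$, conditionally on everything before the call, the following hold with probability at least $1-3\delta_0$.

- **(2A) Covariance estimate:** $\Sigma_{i,h}+\lambda I\preceq2\hat\Sigma_{i,h}$.
- **(2B) Per-state swap regret:** $(\mathbb D^\psi_{\pi_h}-\mathbb D_{\pi_h})[U_{i,h}](s)\le56H\eta D_{i,h}(s)$ for all $s$ and $\psi$.
- **(2C) Per-state value estimate:** $|\hat V_{i,h}(s)-\mathbb D_{\pi_h}[U_{i,h}](s)|\le21H\eta D_{i,h}(s)$ for all $s$.

Conditions (2B) and (2C) concern every state, including states that only a deviating player would reach. They make $\bar V$ an upper bound on the value of every deviation. It is then enough to test the uncertainty along $\pi$ itself.

**Theorem 3** (Guarantee for the meta-algorithm). *Under Condition 2, with probability at least $1-\delta$, Algorithm 1 returns a Markov joint policy with $\mathrm{CEGap}(\pi)\le\varepsilon$. It plays at most $T(2mH+1)K=\tilde O(m^2d^2H^6L/\varepsilon^2)$ episodes.*

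The proof is in Appendix B.

### 3.1 Decentralized execution

With the subroutine of Section 4, each player observes only the states and her own actions and rewards. Shared randomness selects the list entries and the components of each mixture $\pi_h$. The only communication is in Step 3, where each player broadcasts $H$ bits per round. As usual for CE, the incentive guarantee applies to a player who is told her recommended action but not the randomness that produced it.

## 4 Instantiation with linear argmax policies

### 4.1 Swap regret at all states from a single signal

Fix a player $i$. A *menu* is a tuple $X=(x_a)_{a\in\mathcal A_i}$ of vectors in the unit ball of $\mathbb R^d$. Each state will be represented by its menu of normalized features.

Let $\xi$ be a perturbation, either standard Gaussian in $\mathbb R^d$ or identically zero. For $w\in\mathbb R^d$, let $p_X(\cdot\,;w)$ be the law of $\arg\max_a\langle x_a,w+\xi\rangle$. Put $N=8dK$.

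A *net* for a family of menus is a finite set $\mathcal X$ of menus, together with a map $X\mapsto X^\circ$ from the family to $\mathcal X$, such that
$$
\max_a\|x_a-x_a^\circ\|\le K^{-1/2},\qquad
\sup_{\|w\|\le N}\|p_X(\cdot\,;w)-p_{X^\circ}(\cdot\,;w)\|_1\le K^{-1/2}. \tag{2}
$$
A finite family is its own net.

**Lemma 4** (Net of menus). *For Gaussian $\xi$, the family of all menus has a net with $\log|\mathcal X|\le5dA\iota$.*

Rounding the features is not enough to prove this. The choice between two nearly identical actions still reveals information about the signal, and a swap can exploit that information. The net must therefore also preserve the directions of all pairwise differences.

A *test* is a pair $\tau=(X,\psi)$ with $X\in\mathcal X$ and $\psi:\mathcal A_i\to\mathcal A_i$. Let $\mathcal T$ be the set of tests, and define
$$
F_\tau(w)=\sum_a p_X(a;w)\,(x_{\psi(a)}-x_a).
$$
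This is the expected change in the feature vector when the swap $\psi$ is applied at menu $X$.

> **Algorithm 2** (Signal learner)
>
> For $k=1,\dots,K$:
>
> 1. Form the distribution $q^k(\tau)\propto\exp\big(\sum_{j<k}g^j_\tau\big)$ on $\mathcal T$.
> 2. Set $w_1^k=0$, and for $n=1,\dots,N$ set $w^k_{n+1}=w^k_n+\sum_\tau q^k(\tau)F_\tau(w_n^k)$.
> 3. Commit to the random signal $w^k_n+\xi$, with $n$ uniform on $[N]$. At any menu $X$ its argmax has law $p^k_X=\frac1N\sum_{n\le N}p_X(\cdot\,;w^k_n)$.
> 4. Receive $z^k\in\mathbb R^d$. For $X\in\mathcal X$ and $\tau=(X,\psi)$, set
> $$\ell^k_X(a)=\mathrm{clip}_{[-1/2,\,1/2]}\big(\eta\langle x_a,z^k\rangle\big),\qquad g^k_\tau=\sum_ap^k_X(a)\big(\ell^k_X(\psi(a))-\ell^k_X(a)\big).$$
>
> Output $\hat v_X=\frac1{\eta K}\sum_k\sum_ap^k_X(a)\ell^k_X(a)$ for each $X\in\mathcal X$.

Let $\mathbb E_k$ denote expectation conditional on everything that precedes iteration $k$. The vectors $w_n^k$ are determined by this past, and the law of $z^k$ may depend on it arbitrarily.

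**Proposition 5** (Simultaneous swap regret). *Let $\mathcal X$ be a net for a family of menus. Suppose $\mathbb E_k\langle x,z^k\rangle^2\le1$ for all $k$ and all $\|x\|\le1$, and put $u^k=\mathbb E_kz^k$. With probability at least $1-4|\mathcal T|e^{-L}$, every menu $X$ in the family and every $\psi$ satisfy*
$$
\frac1K\sum_{k}\sum_ap^k_X(a)\langle x_{\psi(a)}-x_a,u^k\rangle\le17\eta,\qquad
\Big|\hat v_{X^\circ}-\frac1K\sum_k\sum_ap^k_X(a)\langle x_a,u^k\rangle\Big|\le5\eta .
$$

Lemma 4 and Proposition 5 are proved in Appendix C.

**Overview of techniques.** Ignore the perturbation for a moment. Swapping away from the argmax of $w$ cannot increase the inner product with $w$. Hence $\langle F_\tau(w),w\rangle\le0$ for every test, whichever state it comes from, and the same holds for any weighted average of tests.

The iterates in Step 2 therefore grow only like $\sqrt n$, so their average increment is close to zero. Under the resulting mixture of argmax policies, the weighted test gains almost nothing against *any* bounded payoff vector. This single $d$-dimensional balance equation replaces the per-state fixed-point equations. Exponential weights then transfers the guarantee from the weighted test to each individual test.

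### 4.2 Sample complexity of Markov CE

> **Algorithm 3** (CE-APPROX at step $h$)
>
> 1. For each $i$, replay $\mathcal R_{i,h}$ $K$ times to obtain features $\varphi_1,\dots,\varphi_K$. Set
> $$\hat\Sigma_{i,h}=\lambda I+\frac1K\sum_j\varphi_j\varphi_j^\top,\qquad X_i(s)=\Big(\hat\Sigma_{i,h}^{-1/2}\phi_i(s,a)\big/D_{i,h}(s)\Big)_{a\in\mathcal A_i}.$$
> Each player starts her own copy of Algorithm 2.
> 2. For $k=1,\dots,K$, every player $i$ first sets $\mu_i^k(\cdot|s)=p^k_{X_i(s)}$. Then, for each $i$, replay $\mathcal R_{i,h}$ once, with the opponents drawing their step-$h$ actions independently from $\mu_j^k(\cdot|s_h)$. Player $i$ gives her learner the vector
> $$z^k=\frac{r_{i,h}+\bar V_{i,h+1}(s_{h+1})}{2H}\ \hat\Sigma_{i,h}^{-1/2}\phi_i(s_h,a_{i,h}).$$
> 3. Return $\pi_h=\frac1K\sum_k\mu_1^k\times\dots\times\mu_m^k$, the matrices $\hat\Sigma_{i,h}$, and $\hat V_{i,h}(s)=2HD_{i,h}(s)\,\hat v_{X_i(s)^\circ}$.

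**Main result.** We use two versions of the learner. The *general version* has Gaussian $\xi$ and the net of Lemma 4. The *finite-state version* has $\xi=0$ and $\mathcal X=\{X_i(s):s\in\mathcal S\}$.

**Theorem 6** (Markov CE under argmax completeness). *Suppose Assumption 1 holds with $\nu\le H\eta=\tilde\Theta(\varepsilon/(H\sqrt d))$. With probability at least $1-\delta$, Algorithm 1 with Algorithm 3 returns an $\varepsilon$-approximate Markov CE.*

*(a) On any state space, the general version plays $\tilde O(m^2d^3H^6A/\varepsilon^2)$ episodes.*

*(b) If $|\mathcal S|=S$, the finite-state version plays $\tilde O\big(m^2d^2H^6(d+A+\log S)/\varepsilon^2\big)$ episodes. It runs in time $S\cdot\mathrm{poly}(m,d,A,H,1/\varepsilon,\log(S/\delta))$.*

**Computational efficiency.** Running times count real arithmetic operations, including exponentials and matrix square roots. The factor $S$ in part (b) comes from coupling all states through one signal. If completeness is assumed for whichever policies the algorithm generates, as in Cui et al. (2023) and Dai et al. (2024), the coupling can be dropped.

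**Corollary 7** (Polynomial time under algorithm-dependent completeness). *Modify the finite-state version so that each state $s$ runs its own copy of Algorithm 2, with $\mathcal X=\{X_i(s)\}$ and the common inputs $z^k$. Suppose the approximation in Assumption 1 holds, with $\nu\le H\eta$, when the opponents' actions are averaged over any of the policies $\mu^k_{-i}$ so generated. Then the guarantee and the episode bound of Theorem 6(b) hold, with running time $\mathrm{poly}(m,d,A,H,1/\varepsilon,\log(S/\delta))$.*

Theorem 6 and Corollary 7 are proved in Appendix D.

## 5 Conclusion

Under decentralized linear function approximation, Markov CEs can be learned at the same $\varepsilon^{-2}$ rate as Markov CCEs, and under the same completeness assumption. The reason is that one distribution over linear argmax policies can control swap regret at all states together. Three questions remain open: (1) whether Assumption 1 alone permits a polynomial running time with no dependence on $S$; (2) what the optimal exponents of $m$, $d$, $A$ and $H$ are; and (3) whether the same rate is attainable with nonlinear function classes.

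## Appendix A Technical tools

**Lemma 8.** *Let $Z_k$ be adapted and $c_k$ predictable, with $\mathbb E_ke^{Z_k}\le1+c_k$. Then $\Pr[\sum_{k\le K}(Z_k-c_k)>x]\le e^{-x}$.*

*Proof.* Since $1+c\le e^c$, the variable $\exp(\sum_k(Z_k-c_k))$ has mean at most one. Apply Markov's inequality. ∎

**Lemma 9** (Matrix Chernoff; Tropp, 2012). *Let $G_1,\dots,G_K$ be independent $d\times d$ random matrices with $0\preceq G_j\preceq RI$ and $\mathbb EG_j=I$. Then $\frac1K\sum_jG_j\succeq\frac12I$ with probability at least $1-de^{-K/(8R)}$.*

**Lemma 10** (Sign patterns; Warren, 1968; Goldberg and Jerrum, 1995). *A list of $P\ge n$ real polynomials of degree at most two in $n$ variables realizes at most $(16eP/n)^n$ sign vectors in $\{-,0,+\}^P$.*

## Appendix B Proof of Theorem 3

**The good event.** Fix a round and a pair $(i,h)$, and let $\bar Y_{i,h}=\mathbb E_\pi Y_{i,h}(s_h)$. The $K$ test samples of $\lambda Y_{i,h}(s_h)$ are conditionally i.i.d. and lie in $[0,1]$. On this interval $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Two applications of Lemma 8 with $x=K\lambda$ give
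$$
\hat Y_{i,h}\le2\bar Y_{i,h}+1,\qquad \bar Y_{i,h}\le2\hat Y_{i,h}+2, \tag{3}
$$
except with probability $2e^{-K\lambda}\le\delta_0$.

By a union bound, (3) and (2A)–(2C) hold in all rounds and for all $(i,h)$, except with probability
$$
4\delta_0\,mHT=16m^2dH^2\iota e^{-3\iota}\le\delta .
$$
We work on this event.

**Termination.** Fix $(i,h)$ and drop these subscripts. Let $C_j$ be the second-moment matrix of the feature produced by the $j$-th entry of the list, and let $\Lambda_n=\lambda I+\sum_{j\le n}C_j$. When the list has length $n$, (2A) gives
$$
\hat\Sigma\succeq\tfrac12(\Sigma+\lambda I)\succeq\tfrac1{2n}\Lambda_n .
$$
If an entry is then appended, we have $\hat Y>4n+1$, so $\bar Y>2n$ by (3). By the choice of $\alpha$,
$$
2n<\bar Y=\mathrm{tr}(\hat\Sigma^{-1}C_{n+1})\le2n\,\mathrm{tr}(\Lambda_n^{-1}C_{n+1}).
$$
Hence $\det\Lambda_{n+1}\ge(1+\mathrm{tr}(\Lambda_n^{-1}C_{n+1}))\det\Lambda_n\ge2\det\Lambda_n$.

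Put $J=4d\iota$. If the list reached length $J+1$, we would have
$$
16^{d\iota}=2^J\le\big(1+(J+1)/\lambda\big)^d\le(6d\iota K)^d\le e^{2d\iota},
$$
which is false. So every list has length at most $J$. At most $mH(J-1)<T$ rounds can append an entry, and therefore the algorithm returns a policy.

**Optimism.** Consider the final round. By (2B) and (2C), for every $s$,
$$
\max_\psi\mathbb D^\psi_{\pi_h}[U_{i,h}](s)\le\hat V_{i,h}(s)+77H\eta D_{i,h}(s)\le\mathbb D_{\pi_h}[U_{i,h}](s)+98H\eta D_{i,h}(s).
$$
The leftmost quantity lies in $[0,H-h+1]$, so clipping the middle one preserves both inequalities:
$$
\max_\psi\mathbb D^\psi_{\pi_h}[U_{i,h}](s)\le\bar V_{i,h}(s)\le\mathbb D_{\pi_h}[U_{i,h}](s)+98H\eta D_{i,h}(s). \tag{4}
$$
Given $s_h$, the recommendation at step $h$ is independent of the history. Backward induction with the first inequality of (4) therefore shows that, after any history, no strategy modification earns more than $\bar V_{i,h}(s_h)$ in expectation from step $h$ onward.

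**The gap.** Unrolling the second inequality of (4) along $\pi$ gives
$$
\sup_\Psi V_{i,1}^{\Psi\diamond\pi}(s_1)-V_{i,1}^\pi(s_1)\le\bar V_{i,1}(s_1)-V_{i,1}^\pi(s_1)\le98H\eta\sum_{h=1}^H\mathbb E_\pi D_{i,h}(s_h).
$$
All tests passed in the final round, so $\bar Y_{i,h}\le8J+4$ by (3). Thus
$$
\mathbb E_\pi D_{i,h}(s_h)\le\sqrt{1+\bar Y_{i,h}}\le3\sqrt J=6\sqrt{d\iota}.
$$
The gap is at most $588H^2\eta\sqrt{d\iota}$, which is at most $\varepsilon$ by (1).

Finally, each round makes $H$ calls to CE-APPROX and plays $K$ test episodes, which gives the episode count. ∎

## Appendix C Proofs for Section 4.1

### C.1 Proof of Lemma 4

Assume $|\mathcal A_i|=A$, since a smaller action set only decreases the bounds below. Set $M=36A^4d^2K^2$ and $\kappa=\sqrt d/M$. Regard the $dA$ coordinates $x_{a,j}$ of a menu as variables. For all coordinates $j$, all actions $a$ and all pairs $a<b$, consider the polynomials
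$$
x_{a,j}-\frac lM\ \ (-M\le l\le M),\qquad x_{a,j}-x_{b,j},\qquad (x_{a,j}-x_{b,j})^2-\frac{l^2}{M^2}\|x_a-x_b\|^2\ \ (1\le l\le M),
$$
where $l$ is an integer. Their number is between $dA$ and $4dA^2M$.

Let $\mathcal X$ contain one menu for each sign vector that some menu realizes, and let $X^\circ$ be the representative with the same signs as $X$. By Lemma 10,
$$
|\mathcal X|\le(64eAM)^{dA}\le(10^4A^5d^2K^2)^{dA}\le e^{5dA\iota}.
$$

We now check (2). The first family of polynomials gives $\|x_a-x_a^\circ\|\le\kappa\le K^{-1/2}$. The second shows that $x_a=x_b$ if and only if $x_a^\circ=x_b^\circ$.

For a pair with $x_a\ne x_b$, let $c$ and $c^\circ$ be the unit vectors along $x_a-x_b$ and $x_a^\circ-x_b^\circ$. The second and third families show that each coordinate of $c$ is within $1/M$ of the same coordinate of $c^\circ$. Hence $\|c-c^\circ\|\le\kappa$.

Fix $\|w\|\le N$, and put $y=w+\xi$ and $t=1/(2A^2\sqrt K)$. If $\langle c,y\rangle$ and $\langle c^\circ,y\rangle$ have different signs, then $|\langle c,y\rangle|\le|\langle c-c^\circ,y\rangle|$. This has probability at most
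$$
\Pr\big[|\langle c,y\rangle|\le t\big]+\Pr\big[|\langle c-c^\circ,y\rangle|>t\big]\le t+\frac{\kappa(N+1)}t\le2t .
$$
The first term uses that the standard normal density is below $1/2$, and the second uses Markov's inequality. The last step holds because $\kappa(N+1)\le9dK\kappa\le t^2$.

The argmax, including its tie-breaking, is determined by the signs of the pairwise comparisons. So the argmaxes at $X$ and $X^\circ$ differ with probability at most $\binom A2\cdot2t\le A^2t$. Their laws are within $2A^2t=K^{-1/2}$ in $\ell_1$. ∎

### C.2 Balancing the weighted test

For $\tau=(X,\psi)$, define
$$
F^k_\tau=\frac1N\sum_{n\le N}F_\tau(w_n^k)=\sum_ap_X^k(a)(x_{\psi(a)}-x_a).
$$

**Lemma 11.** *For every $k$ and $n\le N+1$ we have $\|w_n^k\|\le N$. Moreover, $\big\|\sum_\tau q^k(\tau)F^k_\tau\big\|\le K^{-1/2}$.*

*Proof.* Fix a test and a vector $w$, and let $a$ be the random argmax of $w+\xi$ at $X$. Since $\langle x_{\psi(a)}-x_a,w+\xi\rangle\le0$,
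$$
\langle F_\tau(w),w\rangle\le-\mathbb E\langle x_{\psi(a)}-x_a,\xi\rangle\le2\,\mathbb E\|\xi\|\le2\sqrt d .
$$
Also $\|F_\tau(w)\|\le2$. Both bounds are preserved by averaging over $q^k$, so
$$
\|w^k_{n+1}\|^2\le\|w_n^k\|^2+4\sqrt d+4\le\|w_n^k\|^2+8d .
$$
Thus $\|w_n^k\|\le\sqrt{8dN}=N/\sqrt K$ for $n\le N+1$. The increments telescope to give $\sum_\tau q^k(\tau)F_\tau^k=w^k_{N+1}/N$. ∎

### C.3 Proof of Proposition 5

**Moment bounds.** The hypothesis implies $\|u^k\|\le1$. Clipping a real number $y$ to $[-1/2,1/2]$ changes it by $(|y|-1/2)_+\le y^2/2$. Hence
$$
\big|\mathbb E_k\ell_X^k(a)-\eta\langle x_a,u^k\rangle\big|\le\eta^2/2,\qquad \mathbb E_k\,\ell_X^k(a)^2\le\eta^2. \tag{5}
$$
It follows that $|\mathbb E_kg_\tau^k-\eta\langle F_\tau^k,u^k\rangle|\le\eta^2$. Minkowski's inequality gives $\mathbb E_k(g_\tau^k)^2\le4\eta^2$. Since $|g_\tau^k|\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$,
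$$
\mathbb E_k\exp(\pm g_\tau^k)\le1\pm\eta\langle F_\tau^k,u^k\rangle+5\eta^2. \tag{6}
$$

**Estimated regret.** Let $W_k=\sum_\tau\exp(\sum_{j\le k}g_\tau^j)$, so that $W_0=|\mathcal T|$. By (6), Lemma 11 and $K^{-1/2}\le\eta$,
$$
\mathbb E_k\frac{W_k}{W_{k-1}}\le1+\eta\Big\langle\sum_\tau q^k(\tau)F_\tau^k,\ u^k\Big\rangle+5\eta^2\le1+6\eta^2 .
$$
Thus $\mathbb EW_K\le|\mathcal T|e^{6L}$. By Markov's inequality, except with probability $|\mathcal T|e^{-L}$, we have $W_K\le e^{7L}$. In that case $\sum_kg_\tau^k\le7L$ for every $\tau$.

**True regret.** Apply Lemma 8 to $-g_\tau^k$, using (6) and $x=L$. Except with a further probability $|\mathcal T|e^{-L}$, every $\tau$ satisfies
$$
\eta\sum_k\langle F_\tau^k,u^k\rangle\le\sum_kg_\tau^k+6L\le13L .
$$
Dividing by $\eta K$ bounds the average swap regret at each $X\in\mathcal X$ by $13\eta$.

**Values.** For $X\in\mathcal X$, put $v_X^k=\sum_ap_X^k(a)\ell_X^k(a)$ and $\bar v_X^k=\sum_ap_X^k(a)\langle x_a,u^k\rangle$. As above, (5) gives
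$$
\mathbb E_k\exp(\pm v_X^k)\le1\pm\eta\bar v_X^k+\tfrac32\eta^2 .
$$
By Lemma 8, except with probability $2|\mathcal X|e^{-L}$, every $X\in\mathcal X$ has $|\sum_k(v_X^k-\eta\bar v_X^k)|\le\frac52L$. Dividing by $\eta K$ bounds the error of $\hat v_X$ by $\frac52\eta$.

**Menus outside the net.** By Lemma 11, property (2) applies to every $w_n^k$. For any menu $X$ in the family and any map $\psi$, including the identity,
$$
\Big\|\sum_ap_X^k(a)x_{\psi(a)}-\sum_ap^k_{X^\circ}(a)x^\circ_{\psi(a)}\Big\|\le2K^{-1/2}\le2\eta .
$$
Passing from $X^\circ$ to $X$ therefore adds at most $4\eta$ to the regret and $2\eta$ to the value error. The total failure probability is at most $4|\mathcal T|e^{-L}$. ∎

## Appendix D Proofs for Section 4.2

We verify Condition 2. Fix a call of Algorithm 3 and a player $i$, condition on everything before the call, and drop the subscripts $(i,h)$. Let $\varphi$ denote the feature produced by one replay, so that $\Sigma=\mathbb E\varphi\varphi^\top$. Define
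$$
\Theta=\Big\{\theta:\ \|\theta\|\le H\sqrt d,\ \ \sup_{s,a}|\phi(s,a)^\top\theta|\le2H\Big\}.
$$

### D.1 Proof of Condition (2A)

**Lemma 12.** *With probability at least $1-2\delta_0$ over Step 1 of Algorithm 3,*
$$
\Sigma+\lambda I\preceq2\hat\Sigma\qquad\text{and}\qquad\sup_{\theta\in\Theta}\|(\hat\Sigma-\Sigma)\theta\|_{\hat\Sigma^{-1}}\le8H\eta .
$$

*Proof.* The matrices
$$
G_j=(\Sigma+\lambda I)^{-1/2}(\varphi_j\varphi_j^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}
$$
have mean $I$ and norm at most $2/\lambda$. By Lemma 9, the first claim fails with probability at most $de^{-K\lambda/16}\le\delta_0$.

For the second claim we use a self-normalized bound in the style of Bercu and Touati (2008). Let $\hat\Sigma_0=\hat\Sigma-\lambda I$ and $\Delta=\hat\Sigma_0-\Sigma$. Fix $\omega$ with $\|\omega\|\le\sqrt d$ and $\vartheta\in\Theta/(2H)$, and set $Z_j=(\omega^\top\varphi_j)(\varphi_j^\top\vartheta)$. Then $Z_j^2\le(\omega^\top\varphi_j)^2$.

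The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. For $y\ge0$ it follows from $\log(1+y)\ge y-y^2/2$, and for $y<0$ from $e^y\le1+y+y^2/2$. Apply Lemma 8 to $Z_j-Z_j^2/2$, with $c_j=\mathbb EZ_j+\mathbb EZ_j^2/2$ and $x=L$. Except with probability $e^{-L}$,
$$
f(\omega,\vartheta):=\omega^\top\Delta\vartheta-\tfrac12\,\omega^\top(\hat\Sigma_0+\Sigma)\,\omega\le\eta^2 .
$$

Cover each of the two domains by a subset of itself, at Euclidean radius $1/(4\sqrt dK)$. Each cover needs at most $(1+8dK)^d\le e^{d\iota}$ points. The matrices $\hat\Sigma_0$, $\Sigma$ and $\Delta$ all have norm at most one, so moving to the nearest pair of cover points changes $f$ by at most $1/K\le\eta^2$. Hence $f\le2\eta^2$ on the whole domain, except with probability $e^{2d\iota-L}\le\delta_0$.

Given $\vartheta$ with $\Delta\vartheta\ne0$, choose
$$
\omega=\eta\,\hat\Sigma^{-1}\Delta\vartheta\big/\|\Delta\vartheta\|_{\hat\Sigma^{-1}} .
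$$
Then $\|\omega\|_{\hat\Sigma}=\eta$, so $\|\omega\|\le\eta/\sqrt\lambda=\sqrt d$. The first claim gives $\hat\Sigma_0+\Sigma\preceq3\hat\Sigma$, and therefore
$$
\eta\|\Delta\vartheta\|_{\hat\Sigma^{-1}}\le\tfrac32\eta^2+2\eta^2 .
$$
Thus $\|\Delta\theta\|_{\hat\Sigma^{-1}}\le7H\eta$ for all $\theta\in\Theta$. Adding $\|\lambda\theta\|_{\hat\Sigma^{-1}}\le\sqrt\lambda\,H\sqrt d=H\eta$ completes the proof. ∎

### D.2 Proof of Conditions (2B) and (2C)

Condition on an outcome of Step 1 for which the conclusions of Lemma 12 hold. Define
$$
Q^k(s,a)=\mathbb E_{\mathbf a_{-i}\sim\mu^k_{-i}(\cdot|s)}\big[U(s,a,\mathbf a_{-i})\big]\in[0,H].
$$

**The opponents stay within the argmax class.** For a signal $y$ of player $j$, the argmax at the menu $X_j(s)$ equals $\pi_{w_j}(s)$ with $w_j=\hat\Sigma_{j,h}^{-1/2}y$. The law of this vector does not depend on $s$. So $Q^k$ is an average of functions to which Assumption 1 applies.

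On any finite set of states this average is a finite convex combination, and the same combination of the parameter vectors approximates $Q^k$ there within $\nu$. By compactness of the ball of radius $H\sqrt d$, a single vector $\theta^k$ works at all states:
$$
Q^k(s,a)=\phi(s,a)^\top\theta^k+\zeta^k(s,a),\qquad|\zeta^k|\le\nu\le H\eta. \tag{7}
$$
Since $\nu\le H$, we have $\theta^k\in\Theta$. This is the only place where Assumption 1 is used.

**The estimator.** In iteration $k$, the pair $(s_h,a_{i,h})$ is a fresh draw from the replay distribution. The target $r_{i,h}+\bar V_{i,h+1}(s_{h+1})$ lies in $[0,H]$ and has conditional mean $Q^k(s_h,a_{i,h})$. For $\|x\|\le1$,
$$
\mathbb E_k\langle x,z^k\rangle^2\le\tfrac14\,x^\top\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}x\le1,
$$
so Proposition 5 applies. In both versions $\log|\mathcal T|\le\Gamma+A\iota$. The failure probability is therefore at most $4e^{-64d\iota}\le\delta_0$.

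By (7), $2Hu^k=\hat\Sigma^{-1/2}\big(\Sigma\theta^k+\mathbb E_k[\varphi\,\zeta^k]\big)$. Cauchy–Schwarz and $\Sigma\preceq2\hat\Sigma$ give $\|\hat\Sigma^{-1/2}\mathbb E_k[\varphi\,\zeta^k]\|\le\sqrt2\,\nu$. With Lemma 12 we obtain
$$
\big\|2Hu^k-\hat\Sigma^{1/2}\theta^k\big\|\le(8+\sqrt2)H\eta .
$$
Write $X(s)=(x_a)_a$, so that $\phi(s,a)^\top\theta^k=D(s)\langle x_a,\hat\Sigma^{1/2}\theta^k\rangle$. Using (7) again and $D(s)\ge1$, for all $k,s,a$,
$$
\big|Q^k(s,a)-2HD(s)\langle x_a,u^k\rangle\big|\le11H\eta D(s). \tag{8}
$$

**Conclusion.** Each component of $\pi_h$ is a product policy. Hence, for every $\psi$,
$$
\mathbb D^\psi_{\pi_h}[U](s)=\frac1K\sum_k\sum_ap^k_{X(s)}(a)\,Q^k(s,\psi(a)).
$$
Combining (8) with the two bounds of Proposition 5 gives, for all $s$ and $\psi$,
$$
(\mathbb D^\psi_{\pi_h}-\mathbb D_{\pi_h})[U](s)\le(34+22)H\eta D(s),\qquad
\big|\hat V(s)-\mathbb D_{\pi_h}[U](s)\big|\le(10+11)H\eta D(s).
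$$
These are (2B) and (2C). The total failure probability is at most $3\delta_0$, and the call plays $2mK$ episodes. So Condition 2 holds. ∎

### D.3 Proof of Theorem 6

Apply Theorem 3. In the general version $L=\tilde O(dA)$, and in the finite-state version $L=\tilde O(d+A+\log S)$. This gives the two episode bounds.

For the running time in part (b), we must avoid enumerating the $A^A$ maps $\psi$. Maintain the numbers
$$
R_X(a,b)=\sum_{j<k}p_X^j(a)\big(\ell_X^j(b)-\ell_X^j(a)\big).
$$
Then $q^k(X,\psi)\propto\prod_a\exp R_X(a,\psi(a))$. The marginal probability of $X$ is proportional to $\prod_a\sum_b\exp R_X(a,b)$. Given $X$, the values $\psi(a)$ are independent, with $\Pr[\psi(a)=b]\propto\exp R_X(a,b)$.

The sum $\sum_\tau q^k(\tau)F_\tau(w)$ depends only on these marginals. Since $\xi=0$, it can be computed exactly in time $S\cdot\mathrm{poly}(d,A)$. There are at most $mHTKN$ such sums, and every other step takes time at most $S$ times a polynomial. ∎

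### D.4 Proof of Corollary 7

Equation (7) now holds by hypothesis. Apply Proposition 5 to the copy at each state, which has at most $A^A$ tests, and take a union bound over the states. The failure probability is at most $4SA^Ae^{-L}\le\delta_0$. The rest of Appendix D.2 is unchanged, so Theorem 3 applies.

The copies need not be stored. The copy at $s$ is a deterministic function of $X_i(s)$ and $z^1,\dots,z^K$. Whenever $s$ is visited, its policies and value estimate can be recomputed from these inputs in polynomial time, using the factorization in Appendix D.3. ∎
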